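# The Number of Weighted Committee Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurz, Mayer, and Napel (2020) asked how many structurally distinct committees arise when $n$ players with voting weights choose among $m$ alternatives. We answer this asymptotically for every fixed non-constant integer scoring vector. If its entries have $q$ distinct pairwise differences, the number is $q^{n^2}n^{-2n}e^{O(n)}$. An explicit criterion decides whether it is asymptotically equal to $q^{n(n-1)}/(2^{n-1}(n-1)!\,n!)$ or exponentially smaller. The formula holds for Borda rule, and for plurality rule with $m\ge4$. It fails for plurality with $m=3$ and antiplurality with $m\ge 3$. For fixed $n\ge2$, the number of Borda committees has exact order $m^{n(n-1)}$.

**Keywords:** weighted voting · scoring rules · simple games · hyperplane arrangements · random matrices

## 1 Introduction

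Suppose that three parties hold 7, 3, and 3 seats on a council which fills a post from a shortlist $\{a,b,c\}$. Two councillors then leave the third party for the second. Under plurality rule nothing changes, because the first party decides alone. Under Borda rule the move can matter: if the parties rank the candidates $abc$, $bca$, and $abc$, the winner switches from $a$ to $b$. How many seat distributions can a given rule tell apart?

Kurz, Mayer, and Napel (2020), henceforth KMN, introduced weighted committee games to study this question. They proved that the equivalence classes of weights do not depend on $m$ for Copeland rule. For plurality rule the classes stabilize at $m=n$, and for antiplurality rule only $n$ classes remain once $m>n$. For Borda rule they obtained at least $m-1$ classes. Their other counts are computations for small $n$ and $m$. Mayer and Napel (2021) extended these to further scoring rules with three alternatives. Kurz (2026) classified the three-player games for all such rules, reported four-player computations, and described for any $n$ how the set of games depends on the scoring vector. To our knowledge, the growth rate in $n$ has not been determined for any scoring rule with $m\ge 3$.

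This paper determines it for every fixed non-constant integer scoring vector. Two easily computed numbers govern the answer: the number $q$ of score differences and an average $\kappa$ that we call the *surplus*. If $\kappa>0$ or $m=2$, we obtain the number of games up to a factor $1+O(n^{-1/2})$. Otherwise the number falls short of the same formula by a factor $e^{\Theta(n)}$ (Proposition 3).

Two further results sharpen KMN's propositions directly. Four alternatives already produce almost all plurality games when $n$ is large, whereas three produce an exponentially small share (Proposition 4). For fixed $n\ge2$, the lower bound $m-1$ for Borda rule improves to the exact order $m^{n(n-1)}$ (Proposition 5).

## 2 Notation and definitions

### 2.1 Preliminaries

Each of $n\ge 2$ players strictly ranks a set $A$ of $m\ge2$ alternatives. A *scoring vector* is a vector $\mathbf s\in\mathbb Z^m$ with $s_1\ge\dots\ge s_m$ and $s_1>s_m$. Given weights $w\in\mathbb R^n_+$ and a preference profile $\mathbf P$, player $i$ awards $w_is_j$ points to the alternative that he or she ranks $j$-th. Let $W_w(\mathbf P)$ be the set of alternatives with maximal total score. The committee's choice $r|w(\mathbf P)$ is its lexicographically first element. Plurality, Borda, and antiplurality rule use $(1,0,\dots,0)$, $(m-1,\dots,1,0)$, and $(1,\dots,1,0)$.

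Two committees are *structurally equivalent* if relabeling players and alternatives turns one choice function into the other. We write $\xi_{\mathbf s}(n)$ for the number of equivalence classes of non-zero integer weight vectors. For plurality and Borda rule we also write $\xi^P(n,m)$ and $\xi^B(n,m)$.

The binary case is closely related to counting threshold functions. Zuev (1989) found the logarithmic asymptotics of their number, using Odlyzko's (1988) theorem on spans of random sign vectors. Kahn, Komlós, and Szemerédi (1995) refined the estimate, and Xie (2026) proved an asymptotic formula. We follow these authors in counting intersections of random hyperplanes. For $m=2$, Xie's work already supplies the required probabilistic input, so our contribution concerns $m\ge3$. The new difficulty there is that a tie between two alternatives is irrelevant whenever a third one beats both.

### 2.2 Score differences and surplus

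Let
$$D=\{s_j-s_k : j\ne k\},\qquad q=|D|,\qquad \bar s=\tfrac1m\textstyle\sum_j s_j .$$
For $t\in D$ put
$$g(t)=\max\Big\{\frac{s_j+s_k}{2} : j\neq k,\ s_j-s_k=t\Big\}-\bar s .$$
This measures how far above average a player can place two alternatives while separating them by $t$ points. Note that $D=-D$ and that $g$ is even. The *surplus* of $\mathbf s$ is
$$\kappa=\frac1q\sum_{t\in D}g(t).$$
For $d\in D^n$ we write $\Gamma(d,w)=\sum_i g(d_i)w_i$. Our benchmark is
$$G_q(n)=\frac{q^{n(n-1)}}{2^{n-1}\,(n-1)!\;n!}.$$

## 3 Equivalence classes of weighted committee games

### 3.1 Cells

A *cell* is a maximal set of vectors $w\in\mathbb R^n_+$ with the same map $W_w$. It is cut out of $\mathbb R_+^n$ by homogeneous linear equations and strict inequalities with integer coefficients. So it is a convex cone and contains an integer point. The zero vector forms a cell by itself. The following restates an observation of KMN on tie breaking. All proofs are in the appendices.

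**Proposition 1.** *The number $\xi_{\mathbf s}(n)$ equals the number of non-zero cells up to permutations of the players.*

The *difference vector* of alternatives $a\neq b$ at $\mathbf P$ lists, for each player, the unweighted points of $a$ minus those of $b$. These vectors are exactly the elements of $D^n$. Hence the *sign pattern* $(\operatorname{sgn} d\cdot w)_{d\in D^n}$ determines the cell of $w$. Kurz (2026) uses this for $m=3$ and notes that different sign patterns can give the same game.

### 3.2 Illustration

Take plurality rule with $m=3$ and $d=(0,1,-1)$. Player 2 votes for $a$, player 3 for $b$, and player 1 for $c$. At $w=(7,3,3)$ we have $d\cdot w=0$, but $c$ wins however the tie between $a$ and $b$ is perturbed. At $w=(1,3,3)$ the same tie is at the top, and perturbing it changes the game. Here $g(\pm1)=1/6$ and $g(0)=-1/3$. So $\Gamma(d,w)$ equals $-4/3$ in the first case and $2/3$ in the second.

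### 3.3 Relation between ties and cells

Call $d$ *decisive at $w$* if it is the difference vector of two alternatives $a,b\in W_w(\mathbf P)$ for some $\mathbf P$. Call it *strictly decisive* if $\mathbf P$ can be chosen with $W_w(\mathbf P)=\{a,b\}$.

**Proposition 2.** *Let $w\in\mathbb R^n_+$ and $d\in D^n$ satisfy $d\cdot w=0$.*

*(i) If $d$ is decisive at $w$, then $\Gamma(d,w)\ge0$.*

*(ii) If $m=2$ or $\Gamma(d,w)>(s_1-s_m)\max_iw_i$, then $d$ is strictly decisive at $w$.*

*(iii) Under Borda rule, $d$ is always decisive at $w$. Two vectors lie in the same Borda cell if and only if they have the same sign pattern.*

## 4 Number of weighted committee games

### 4.1 Many players

For a random $d$ and well-dispersed weights, $\Gamma(d,w)$ is close to $\kappa\sum_iw_i$. This suggests that the sign of $\kappa$ determines whether most ties matter. Our main result confirms this and also settles the borderline case $\kappa=0$.

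**Proposition 3.** *Fix a scoring vector $\mathbf s$.*

*(a) If $m=2$ or $\kappa>0$, then*
$$\xi_{\mathbf s}(n)=\big(1+O(n^{-1/2})\big)\,G_q(n).$$

*(b) If $m\ge3$ and $\kappa\le0$, there are constants $C>c>0$ such that, for all large $n$,*
$$e^{-Cn}G_q(n)\le \xi_{\mathbf s}(n)\le e^{-cn}G_q(n).$$

*In both cases $\ln\xi_{\mathbf s}(n)=n^2\ln q-2n\ln n+O(n)$. All constants may depend on $\mathbf s$.*

Table 1 evaluates the criterion. For Borda rule, for instance, $g(t)=(m-1-|t|)/2$ on $D=\{\pm1,\dots,\pm(m-1)\}$. Copeland rule is covered because its classes are those for $m=2$ (KMN, Prop. 5).

| Rule | $q$ | $\kappa$ | $\xi/G_q(n)$ |
|---|---|---|---|
| Copeland, or any scoring rule with $m=2$ | $2$ | – | $\to1$ |
| Borda, $m\ge3$ | $2m-2$ | $(m-2)/4$ | $\to1$ |
| Plurality, $m\ge4$ | $3$ | $1/3-1/m$ | $\to1$ |
| Plurality, $m=3$ | $3$ | $0$ | $e^{-\Theta(n)}$ |
| Antiplurality, $m\ge3$ | $3$ | $1/m-1/3$ | $e^{-\Theta(n)}$ |
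| $k$-approval, $2\le k<m$ | $3$ | $2/3-k/m$ | $\to1$ iff $k<2m/3$ |
| All differences distinct, $m\ge3$ | $m(m-1)$ | $0$ | $e^{-\Theta(n)}$ |

*Table 1: Numbers of games for fixed $m$ and $n\to\infty$*

KMN observed that the numbers of three-player games for scores proportional to $(1,t,0)$ are M-shaped in $t$. The growth rate in $n$ shows the same pattern. We have $q=3$ at $t\in\{0,1\}$, $q=4$ at $t=1/2$, and $q=6$ at every other rational $t\in(0,1)$.

For plurality rule the estimate is uniform in the number of alternatives.

**Proposition 4.** *Uniformly in $m\ge4$, we have $\xi^P(n,m)=(1+O(n^{-1/2}))\,G_3(n)$. In contrast, $\xi^P(n,3)/\xi^P(n,4)=e^{-\Theta(n)}$.*

### 4.2 Many alternatives

**Proposition 5.** *For every $n\ge2$ there are constants $c_n,C_n>0$ such that, for all $m\ge2$,*
$$c_n\,m^{n(n-1)}\le\xi^B(n,m)\le C_n\,m^{n(n-1)}.$$

Thus KMN's sequence $51,\ 505,\ \ge 2251$ for three players continues with order $m^6$.

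## 5 Concluding remarks

In large committees, the sensitivity of a scoring rule to voting weights depends first on its number of score differences. The surplus then decides whether the benchmark $G_q(n)$ is attained. Small cases can mislead. For $n=4$, plurality rule yields 34 games with three alternatives and 36 with four, yet the corresponding ratio tends to zero exponentially. Nor is $G_q(n)$ accurate for small $n$: KMN found $\xi^B(4,3)=5255$, while $G_4(4)\approx14564$.

We have not determined the exponential rate in Proposition 3(b). We also leave open whether the Borda formula holds when $m$ grows together with $n$.

## Appendix A: Proofs

Below, $|x|$ is the vector of absolute values of $x$, and $\|\cdot\|$ is the Euclidean or operator norm.

### Proof of Proposition 1

We have $a\in W_w(\mathbf P)$ if and only if $r|w(\pi\mathbf P)=\pi(a)$ for some relabeling $\pi$ of the alternatives, because any score maximizer can be made lexicographically first. This description is unaffected by relabeling the alternatives in the choice function. So structurally equivalent committees have the same map $W_w$ after permuting the players. The converse is immediate, and every cell contains an integer point. ∎

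### Proof of Proposition 2

Write $w_\Sigma=\sum_i w_i$.

(i) The common score of $a$ and $b$ is at most $\bar s w_\Sigma+\Gamma(d,w)$ by definition of $g$. Being maximal, it is at least the average score $\bar sw_\Sigma$.

(ii) The case $m=2$ is trivial. For $m\ge3$, let each player $i$ place $a$ and $b$ in positions that attain $g(d_i)$. Both then score $\bar sw_\Sigma+\Gamma(d,w)$, and the other alternatives average at most $\bar sw_\Sigma$.

Fill the remaining positions one player at a time, giving better positions to alternatives with lower running totals. Put $R=(s_1-s_m)\max_i w_i$. If two totals differ by at most $R$, they still do after such a step, since the lower one gains between $0$ and $R$ on the higher. So no other alternative exceeds $\bar sw_\Sigma+R$.

(iii) Let $w^+$ and $w^-$ be the total weights of the players with $d_i>0$ and $d_i<0$. Denote the other alternatives by $c_1,\dots,c_{m-2}$. A player with $d_i>0$ ranks $a$ first, puts $b$ in position $1+d_i$, and orders the rest as $c_1,\dots,c_{m-2}$. A player with $d_i<0$ ranks $b$ first, puts $a$ in position $1+|d_i|$, and orders the rest in reverse.

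Measure each alternative's loss relative to the score $(m-1)w_\Sigma$. Since $d\cdot w=0$, alternatives $a$ and $b$ have equal loss, which is at most $(m-1)\min\{w^+,w^-\}$. The loss of $c_j$ is at least $jw^++(m-1-j)w^-$, which is no smaller. So $d$ is decisive.

Now suppose that some $d$ had different signs at two points of one cell. It would vanish at a point of the segment joining them and be decisive there. By convexity that point belongs to the cell, so $d\cdot w=0$ throughout the cell. This is a contradiction. ∎

### Proof of Proposition 3

Let $M$ be an $(n-1)\times n$ matrix with independent entries uniform on $D$, and let $X_1,\dots,X_{n-1}$ be its rows. If $M$ has rank $n-1$, let $v$ be a unit vector in its kernel. Put
$$p_n=\Pr\big(\operatorname{rank}M=n-1\text{ and }\Gamma(X_j,|v|)\ge0\text{ for all }j\big).$$

**Lemma 1.** *If $q^n\ge2n^3$, then $\xi_{\mathbf s}(n)\le(p_n+Cn^3q^{-n})\,G_q(n)$ with an absolute constant $C$.*

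**Lemma 2.** *With probability $1-O(n^{-1/2})$ the following hold.*

- *(M1) $M$ has rank $n-1$ and $v$ has no zero coordinate.*
- *(M2) The span of any $n-2$ rows contains no non-zero vector of $D^n$ except these rows and their negatives.*
- *(M3) Besides the vectors $\pm X_j$, at most $\sqrt n$ non-zero vectors of $D^n$ lie in $v^\perp$.*
- *(M4) If $\kappa>0$, then $\Gamma(X_j,|v|)>s_1-s_m$ for all $j$.*

**Lemma 3.** *If $m\ge3$ and $\kappa\le0$, then $p_n\le e^{-cn}$ for some $c>0$ and all large $n$.*

Lemmas 2 and 3 are proved in Appendix B. Lemmas 1 and 3 give both upper bounds in Proposition 3. It remains to prove Lemma 1 and the lower bounds.

A *face* of a hyperplane arrangement is a maximal set of points with the same position relative to each hyperplane. A *chamber* is a full-dimensional face, and a *flat* is an intersection of hyperplanes. A *basis* is a set of $n-1$ linear hyperplanes in $\mathbb R^n$ that meet in a line.

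Let $\mathcal A$ consist of the hyperplanes $d^\perp$ with $0\ne d\in D^n$ and the coordinate hyperplanes. We work in affine hyperplanes $\Sigma\not\ni0$. We fix a linear form $\ell$ that is non-constant on every line in which $\Sigma$ meets a flat of $\mathcal A$. For a subarrangement whose members all pass through $v\in\Sigma$, a face within $\Sigma$ is *rising* if $v$ is the unique minimizer of $\ell$ on its closure.

Counting by lowest vertices is classical; see Greene and Zaslavsky (1983). The random ordering used below adapts the broken-circuit method. Averaging over orders also appears in Irmatov (2020), none of whose results we use.

**Proof of Lemma 1.** A *signed cell* is a non-empty set of all $x\in\mathbb R^n$ with prescribed coordinate signs in $\{-,0,+\}$ and with $|x|$ in a prescribed non-zero cell. Signed cells are convex unions of faces of $\mathcal A$. The $2^nn!$ signed permutations act on them with at least $\xi_{\mathbf s}(n)$ orbits. Put
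$$T=2^nn!\,G_q(n)=\frac{2q^{n(n-1)}}{(n-1)!},\qquad L=q^n+2n\ge2|\mathcal A|.$$

Consider the arrangement induced on a subspace of dimension $t\ge1$. It has at most $(L/2)^i/i!$ flats of codimension $i<t$. By Schläfli's bound, each is divided into at most $2\sum_{j<t-i}(L/2)^j/j!$ chambers. So it has at most
$$2\sum_{u<t}\frac{L^u}{u!}\le f_t:=\frac{4L^{t-1}}{(t-1)!}$$
non-zero faces. Since $L^{n-1}\le e\,q^{n(n-1)}$, we get $f_{n-j}\le6T(nq^{-n})^j$.

A signed permutation whose fixed space has codimension $j$ is a product of $j$ of the $n^2$ reflections. By convexity, each signed cell that it preserves meets its fixed space. So the non-identity elements contribute at most $\sum_{j=1}^{n-1}n^{2j}f_{n-j}\le12Tn^3q^{-n}$ to Burnside's formula. It suffices to show that there are at most $(p_n+O(n^2q^{-n}))T$ signed cells.

Choose a linear form $h$ that vanishes on no one-dimensional flat of $\mathcal A$. At most $f_{n-1}$ signed cells meet $\{h=0\}$. The closure of any other signed cell meets $\Sigma=\{h=1\}$ or $\Sigma=\{h=-1\}$ in a polytope. On this polytope, $\ell$ has a unique minimizer $v$.

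Let $\mathcal A_v$ consist of the coordinate hyperplanes through $v$ and the hyperplanes $d^\perp\ni v$ with $\Gamma(d,|v|)\ge0$. For $x$ near $v$ we have $W_{|x|}(\mathbf P)\subseteq W_{|v|}(\mathbf P)$ for all $\mathbf P$. So only comparisons decisive at $|v|$ matter. By Proposition 2(i) and the evenness of $g$, the face of $\mathcal A_v$ containing $x$ determines the signed cell of $x$. Each signed cell with minimizer $v$ therefore contains, near $v$, a rising face of $\mathcal A_v$. Different signed cells contain different such faces.

We claim that $\mathcal A_v$ has at most $2^{n-1}$ times as many rising faces as bases. For each flat, fix an independent set $I\subseteq\mathcal A_v$ that defines it. The rising faces spanning this flat are chambers of the arrangement induced on it within $\Sigma$. Translate the induced hyperplanes generically. Each such chamber survives with the same recession cone, and so has a lowest vertex. Each vertex is simple, is lowest for just one chamber, and completes $I$ to a basis $B$. This injects the rising faces into the pairs $I\subseteq B$, proving the claim.

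A basis determines two points $v$, so it accounts for at most $2^n$ signed cells. At most $n(L/2)^{n-2}/(n-2)!$ bases contain a coordinate hyperplane, and they contribute at most $nf_{n-1}$. Every other basis that occurs arises from at least $2^{n-1}(n-1)!$ of the $p_nq^{n(n-1)}$ matrices counted by $p_n$. These bases contribute at most $p_nT$. ∎

**Lower bound in (a).** Call a basis *good* if it equals $\{X_1^\perp,\dots,X_{n-1}^\perp\}$ for a matrix that satisfies (M1)–(M4) and has a positive kernel vector. The four properties are invariant under sign changes of columns. So a share $2^{1-n}$ of the matrices satisfying them have a positive kernel vector. By (M2), a good basis arises from at most $2^{n-1}(n-1)!$ matrices. Hence the number of good bases is at least
$$\big(1-O(n^{-1/2})\big)\,2^{1-n}\,n!\,G_q(n).\tag{1}$$

Work in $\Sigma=\{w:\sum_iw_i=1\}$. Let $v\in\Sigma$ be the point defined by some good basis. Let $\mathcal B_v$ be the set of hyperplanes $d^\perp$ with $d\neq0$ strictly decisive at $v$. By Proposition 2(ii) and (M4), it contains every good basis $B$ at $v$. By (M3), $t:=|\mathcal B_v\setminus B|\le\sqrt n$.

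For $H\in B$, the hyperplanes in $B\setminus\{H\}$ meet $\Sigma$ in a line. Let $u_H$ be the direction of this line in which $\ell$ increases. By (M2), no other member of $\mathcal B_v$ contains the line.

Fix a linear order on $\mathcal B_v$. For $\emptyset\ne J\subseteq B$, call $(B,J)$ *selected* if the first element $H_0$ of $J\cup(\mathcal B_v\setminus B)$ lies in $J$. Assign to a selected pair the face $F$ of $\mathcal B_v$ that contains
$$v+u_{H_0}+\varepsilon\sum_{H\in J\setminus\{H_0\}}u_H$$
for all small $\varepsilon>0$. Its closure lies in $v+\operatorname{cone}(u_H:H\in J)$, so $F$ is rising.

The face $F$ determines $(B,J)$. Indeed, the hyperplanes containing $F$ are exactly those in $B\setminus J$, and $H_0$ is the first of the others. Among the points of $\overline F$ at distance 1 from $H_0$, the form $\ell$ is minimal only on the ray from $v$ in direction $u_{H_0}$. The hyperplanes containing this ray are exactly those in $B\setminus\{H_0\}$.

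Under a uniformly random order, $(B,J)$ fails to be selected with probability $t/(|J|+t)\le(t+1)/(|J|+1)$. The last bound also covers $J=\emptyset$. We have $\sum_{J\subseteq B}1/(|J|+1)\le2^n/n$. So some order yields, on average over the good bases at $v$, at least
$$2^{n-1}\Big(1-\frac{2(\sqrt n+1)}{n}\Big)\tag{2}$$
distinct rising faces per basis.

Given such a face $F$, choose $v+u\in F$. Let $\mathcal C$ be the cell containing $v+\varepsilon u$ for all small $\varepsilon>0$. Near $v$, the cell of a point determines its face of $\mathcal B_v$, by strict decisiveness. The segment from $v$ to any point of $\mathcal C\cap\Sigma$ lies in $\mathcal C$, apart from $v$ itself. Hence $\mathcal C\cap\Sigma\subseteq F$, and $v$ is the unique minimizer of $\ell$ on the closure of $\mathcal C\cap\Sigma$. So $\mathcal C$ determines $(v,F)$.

Multiplying (1) by (2) gives at least $(1-O(n^{-1/2}))\,n!\,G_q(n)$ cells. Division by $n!$ proves (a).

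**Lower bound in (b).** Repeat the preceding argument with sign patterns in place of cells and with all hyperplanes $d^\perp\ni v$ in place of $\mathcal B_v$. Neither (M4) nor Proposition 2 is then needed. So for every $\mathbf s$ and all large $n$, positive weight vectors have at least $\frac12n!\,G_q(n)$ sign patterns.

Put $k=2(m-2)$ and choose one representative of each such pattern for $n-k$ players. Add $k$ players with a common large weight $\omega$. For each $c\notin\{a,b\}$, let two of the added players rank $c$ last, one with $a,b$ on top and the other with $b,a$ on top.

The added players give $a$ and $b$ equal scores. They give every other alternative at least $\omega(s_1+s_2-2s_m)\ge\omega$ fewer points. For large $\omega$, the winning set is therefore $\{a\}$, $\{a,b\}$, or $\{b\}$ according to the sign of $d\cdot w$, where $d\in D^{n-k}$ is an arbitrary difference vector of the original players. The representatives thus extend to vectors in distinct cells, and
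$$\xi_{\mathbf s}(n)\ge\frac{(n-k)!\,G_q(n-k)}{2\,n!}\ge\tfrac12\,q^{-2kn}G_q(n).\qquad∎$$

### Proof of Proposition 4

Appending alternatives to the bottom of all rankings does not change the plurality winners for $w\ne0$. So the cells for $m\ge4$ refine those for four alternatives, and $\xi^P(n,m)\ge\xi^P(n,4)$. Proposition 3(a) bounds the latter from below. Lemma 1 with $p_n\le1$ and $q=3$ gives an upper bound independent of $m$. The last claim follows from Proposition 3(b). ∎

### Proof of Proposition 5

It suffices to treat large $m$. The upper bound is Lemma 1 with $q=2m-2$.

At least $(1-\sum_{p\text{ prime}}p^{-2})(m-1)^n\ge\frac12(m-1)^n$ vectors in $\{1,\dots,m-1\}^n$ have greatest common divisor 1. So $D^n$ defines $N\ge\frac12(m-1)^n$ points in real projective space of dimension $n-1$. A hyperplane contains at most $q^{n-1}=o(N)$ of them.

Beck (1983) proved that for each $k\ge2$ there are $\beta_k,\gamma_k>0$ with the following property: any $N$ points in $\mathbb R^k$ either include $\beta_kN$ points on one hyperplane or span at least $\gamma_kN^k$ hyperplanes. Apply this in an affine chart containing all our points. It follows that $D^n$ spans $\Omega(m^{n(n-1)})$ linear hyperplanes. For $n=2$ this is immediate.

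By sign symmetry, a share of at least $2^{-n}$ of these hyperplanes have a normal ray in $\mathbb R^n_+$. By Proposition 2(iii), each such ray is a cell by itself. Division by $n!$ completes the proof. ∎

## Appendix B: Random difference vectors

Here $n$ is large, and $c,C>0$ are constants that depend on $\mathbf s$ and may change from line to line. For $D=\{\pm1\}$, Xie (2026) proves more than (M2) and (M3). We need general $D$ and use the following results.

**(F1)** An $n\times n$ matrix $Y$ with independent entries uniform on $D$ is singular with probability at most $q^{-n}e^{o(n)}$ (Jain, Sah, and Sawhney 2021, Thm. 1.4). The sharper estimate of Hu, Song, and Wu (2026) is not needed.

**(F2)** There are $\delta,\rho\in(0,1)$ with the following property. Call a unit vector *spread* if at least $\delta n$ coordinates have absolute value at least $\rho/\sqrt n$. Call a zero column, or a pair of equal or opposite columns, a *trivial relation*. The probability that $Y$ has a non-spread unit kernel vector exceeds the sum of the probabilities of all trivial relations by at most $q^{-n}e^{-cn}$. (This is ibid., Thm. 1.5 with $t=0$, since non-spread vectors are almost constant in their sense.)

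**(F3)** For a unit vector $y\in\mathbb R^k$, $\alpha>0$, and $\gamma\in(0,1)$, let
$$\operatorname{LCD}(y)=\inf\{\theta>0:\operatorname{dist}(\theta y,\mathbb Z^k)<\min(\gamma\theta,\alpha)\}.$$
If $X$ is uniform on $D^k$ and $\varepsilon\ge1/\operatorname{LCD}(y)$, then
$$\Pr(|X\cdot y|\le\varepsilon)\le C_0\varepsilon/\gamma+C_0e^{-\alpha^2/C_0},$$
where $C_0$ depends only on $D$ (Rudelson and Vershynin 2009, Thm. 3.3, applied to $2X$).

**(F4)** Given $N$ points in the real plane and $k\ge2$, there are $O(N^2/k^3+N/k)$ lines containing at least $k$ of them (Szemerédi and Trotter 1983).

We also use a standard norm bound. A matrix of size at most $n\times n$ with independent, centered, uniformly bounded entries has norm at most $K\sqrt n$ except with probability $q^{-2n}$, for a suitable constant $K$.

Each trivial relation gives a non-spread kernel vector, and any two hold together with probability at most $q^{-2n}$. So (F2) and Bonferroni's inequality give
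$$\Pr(Y\text{ has a non-spread unit kernel vector but no trivial relation})\le q^{-n}e^{-cn}.\tag{3}$$
An independent row appended to $M$ equals $X_1$ with probability $q^{-n}$, and then the kernel is unchanged. Moreover, $M$ has a trivial relation with probability at most $n^2q^{1-n}$. Hence (3) yields
$$\Pr(M\text{ has a non-spread unit kernel vector})\le e^{-cn}.\tag{4}$$

### Proof of Lemma 2

**(M1).** By (F1), all maximal minors of $M$ are non-zero except with probability $e^{-cn}$.

**(M2).** We first run the net argument of Rudelson and Vershynin with constants suited to our purpose. Call a unit vector $y\in\mathbb R^{n-1}$ spread if $(y,0)$ is. Put $\gamma=\rho\sqrt{\delta/2}$, $\alpha=\beta\sqrt n$, and $c_1=\beta^2/C_0$, where $\beta\le\sqrt{\delta/8}$ is a small constant. We claim that
$$\Pr\big(y^{\mathsf T}M=0\text{ for some spread }y\text{ with }\operatorname{LCD}(y)<e^{c_1n}\big)=O(nq^{-2n}).\tag{5}$$

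A spread vector has at least $\delta n/2$ coordinates with absolute value between $\rho/\sqrt n$ and $\sqrt{2/(\delta n)}$. These coordinates show that $\operatorname{LCD}(y)\ge\Lambda_0:=\sqrt{\delta n/8}$.

Fix $\Lambda=2^j\Lambda_0\le e^{c_1n}$ and consider the spread vectors with $\operatorname{LCD}$ in $[\Lambda,2\Lambda)$. Each is within $2\alpha/\Lambda$ of $z/\|z\|$ for a non-zero integer vector $z$ with $\|z\|\le3\Lambda$. So this set contains a $(4\alpha/\Lambda)$-net of size at most $(C_1\Lambda/\sqrt n)^n$.

If $\|M\|\le K\sqrt n$ and $y^{\mathsf T}M=0$ for some $y$ in the set, then a net point $y'$ satisfies $\|y'^{\mathsf T}M\|\le\varepsilon\sqrt n$ with $\varepsilon=4K\alpha/\Lambda$. We have $\varepsilon\ge1/\Lambda\ge e^{-\alpha^2/C_0}$. So (F3) gives $\Pr(|X\cdot y'|\le u)\le C_2u$ for all $u\ge\varepsilon$, and hence $\mathbb E\,e^{-(X\cdot y')^2/\varepsilon^2}\le C_3\varepsilon$. By Markov's inequality and independence of the columns,
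$$\Pr(\|y'^{\mathsf T}M\|\le\varepsilon\sqrt n)\le(eC_3\varepsilon)^n.$$
The union bound over the net is $(4eC_1C_3K\beta)^n$. The constants do not depend on $\beta$, so this is at most $q^{-2n}$ for small $\beta$. Summing over the $O(n)$ values of $\Lambda$ proves (5).

Let $E$ be the event that $M$ has rank $n-2$, no zero row, and no equal or opposite rows. On $E$, let $y$ be a unit vector with $y^{\mathsf T}M=0$. There are three cases.

- Suppose $y$ is not spread. Append an independent row, which creates no trivial relation among the rows with probability at least $1/2$. By (3) for the transpose, this case has probability at most $2q^{-n}e^{-cn}$.
- If $y$ is spread and $\operatorname{LCD}(y)<e^{c_1n}$, use (5).
- Suppose $\operatorname{LCD}(y)\ge e^{c_1n}$. Some column can be deleted without changing the rank. For each of the $n$ choices, the remaining square matrix is singular with probability at most $q^{-n}e^{o(n)}$, and it determines $\pm y$. By (F3), the deleted column is orthogonal to $y$ with conditional probability at most $Ce^{-c_1n}$.

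Thus $\Pr(E)\le q^{-n}e^{-cn}$.

Now suppose that $M$ has rank $n-1$ and (M2) fails for the rows other than $X_j$. Resampling $X_j$ then produces $E$ with probability at least $q^{-n}$. So, for $M$ of rank $n-1$, (M2) fails with total probability at most $nq^n\Pr(E)\le e^{-cn}$.

**(M3).** We use the dyadic pair count behind Beck's (1983) theorem. Condition on linearly independent $X_1,\dots,X_{n-3}$, with span $U$. The vectors in $D^n\setminus U$ define points of the projective plane of $\mathbb R^n/U$. Call a point *simple* if it comes from only one pair $\pm x$. There are $N\le q^n/2$ simple points.

Under (M1) and (M2), the rows $X_{n-2}$ and $X_{n-1}$ define distinct simple points, joined by the line $v^\perp/U$. Since $v$ has no zero coordinate, the Littlewood–Offord inequality shows that this line has at most $k_2=Cq^n/\sqrt n$ simple points.

Put $k_1=\sqrt n/4$. Summing (F4) over dyadic ranges shows that the lines with between $k_1$ and $k_2$ simple points carry
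$$O(N^2/k_1+Nk_2)=O(q^{2n}/\sqrt n)$$
ordered pairs of distinct simple points. Each pair has probability $4q^{-2n}$. So, except with probability $O(n^{-1/2})$, our line has fewer than $k_1$ simple points.

Let $R=(D^n\cap v^\perp)\setminus\operatorname{span}(X_1,\dots,X_{n-2})$. Given $X_1,\dots,X_{n-2}$ and the hyperplane $v^\perp$, the row $X_{n-1}$ is uniform on $R$. By (M2), this row defines a non-simple point with probability at most $e^{-cn}$. Hence, except with probability $2e^{-cn}$, at least half of the vectors in $R$ define simple points. Then $|R|\le4k_1=\sqrt n$. By (M2), the set $R$ contains all vectors counted in (M3).

**(M4).** Fix $j$ and condition on the other rows being linearly independent. Then $v$ lies on the unit circle of their common kernel. The function $\varphi(x)=\sum_i(g(M_{ji})-\kappa)|x_i|$ is $O(\sqrt n)$-Lipschitz. Hoeffding's inequality gives $\Pr(|\varphi(x)|>n^{1/4})\le2e^{-c\sqrt n}$ for each fixed unit vector $x$.

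Take a union bound over an $n^{-1/2}$-net of the circle and over $j$, and use (4). Except with probability $e^{-c\sqrt n}$, we obtain
$$\Gamma(X_j,|v|)\ge\kappa\sum_i|v_i|-2n^{1/4}\ge\kappa\delta\rho\sqrt n-2n^{1/4}>s_1-s_m$$
for all $j$. ∎

### Proof of Lemma 3

The vector $v$ depends on all rows, so the $n-1$ conditions defining $p_n$ are not independent. We decouple them by a smoothed first-moment calculation of Kac–Rice type.

Let $Z$ have entries $g(M_{ji})-\kappa$. Let $\sigma^2$ and $\tau^2$ be the variances of $M_{ji}$ and $Z_{ji}$. Since $D$ is a symmetric set of integers, $\sigma^2\ge2/3$. Since $m\ge3$, we have $g(s_1-s_2)>0\ge\kappa$, so $\tau>0$. The entries $M_{ji}$ and $Z_{ji}$ are centered, and they are uncorrelated because $g$ is even. As $\kappa\le0$, the event defining $p_n$ implies $Z|v|\ge0$.

Put $\nu_0=\rho\sqrt\delta/4$ and write $z_-=\max(-z,0)$. Let $\zeta,\zeta'$ be independent standard normal variables. Fix $\lambda$ so large that $\mathbb E\exp(-\lambda(\tau\nu_0\zeta')_-^2)\le3/4$. Let $0<\eta\le\nu_0$ be a small constant, chosen last, and put $\varepsilon=\eta^2$. Let $\Omega$ be the closed $\eta$-neighborhood of the spread unit vectors. Define
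$$\psi(u,z)=\exp\Big(-\frac{u^2}{2\varepsilon^2}-\lambda z_-^2\Big),\qquad I=\int_\Omega\prod_{j=1}^{n-1}\psi\big((Mx)_j,(Z|x|)_j\big)\,dx,$$
and put $S_n=(\varepsilon/\sigma)^n(2\pi e/n)^{n/2}$.

*Step 1: the expectation of $I$ is small.* Split $x\in\Omega$ into the $k=\lceil\sqrt n\rceil$ coordinates of largest absolute value and the rest. The rest has norm $\nu\in[\nu_0,2]$ and entries of size at most $2/\sqrt k$. Let $(U,V)$ be the contribution of the $k$ large coordinates to $((Mx)_1,(Z|x|)_1)$.

The function $\psi$ is bounded and Lipschitz. The Lindeberg central limit theorem for the remaining coordinates therefore gives, uniformly in $x\in\Omega$,
$$\mathbb E\,\psi\big((Mx)_1,(Z|x|)_1\big)=\mathbb E\,\psi(U+\sigma\nu\zeta,\,V+\tau\nu\zeta')+o(1).$$
Given $(U,V)$, the expectation on the right factorizes. The first factor is at most $\varepsilon/(\sigma\nu)$. The second is at most 1, and at most $3/4$ if $V\le0$.

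The variable $V$ is a linear combination of independent copies of a bounded centered variable, so $\mathbb EV^4\le C(\mathbb EV^2)^2$. Hölder's inequality gives $\mathbb EV_-=\frac12\mathbb E|V|\ge c(\mathbb EV^2)^{1/2}$. By Cauchy–Schwarz, $\Pr(V\le0)\ge c_0$ for a constant $c_0>0$ that depends only on $\mathbf s$. For large $n$ we conclude that
$$\mathbb E\,\psi\big((Mx)_1,(Z|x|)_1\big)\le\Big(1-\frac{c_0}5\Big)\frac{\varepsilon}{\sigma\nu}.$$
Choosing the large coordinates and using polar coordinates for the rest gives
$$\int_\Omega\nu^{-(n-1)}dx\le\binom nk4^k\,\frac{2\pi^{(n-k)/2}}{\big(\frac{n-k}2-1\big)!}\int_{\nu_0}^2\nu^{-k}\,d\nu\le\Big(\frac{2\pi e}n\Big)^{n/2}e^{o(n)}.$$
The rows are independent, so
$$\mathbb EI\le S_n\,(1-c_0/5)^n\,e^{o(n)}.\tag{6}$$

*Step 2: $I$ is large on the event defining $p_n$.* Put $b=2\eta^2n$. Expanding into principal minors and applying the Cauchy–Binet formula gives
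$$\mathbb E\det(M^{\mathsf T}M+b\,\mathrm{Id})\le\sum_{j=0}^n\binom nj b^j\sigma^{2(n-j)}\frac{n!}{j!}\le\sigma^{2n}n!\,e^{2\sqrt{bn}/\sigma}\le\sigma^{2n}n!\,e^{4\eta n}.$$
By Markov's inequality, (4), and the norm bound, the following hold outside an event of exponentially small probability:

- this determinant is at most $\sigma^{2n}n!\,e^{5\eta n}$;
- every unit kernel vector of $M$ is spread;
- $\|Z\|\le K\sqrt n$.

Assume these three facts and $Z|v|\ge0$. For $\|y\|\le\eta$ we have $v+y\in\Omega$ and $M(v+y)=My$. Also,
$$\sum_j(Z|v+y|)_{j,-}^2\le\big\|Z(|v+y|-|v|)\big\|^2\le K^2\eta^2n.$$
With $Q=(M^{\mathsf T}M+b\,\mathrm{Id})/\varepsilon^2$, it follows that
$$I\ge e^{-\lambda K^2\eta^2n}\int_{\|y\|\le\eta}e^{-y^{\mathsf T}Qy/2}\,dy.$$
A centered Gaussian vector with covariance $Q^{-1}$ has expected squared norm at most $n\varepsilon^2/b=\eta^2/2$. So the last integral is at least $\frac12(2\pi)^{n/2}(\det Q)^{-1/2}$. Stirling's formula gives
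$$I\ge S_n\,e^{-(\lambda K^2\eta^2+3\eta)n}.\tag{7}$$

The constants $c_0$, $\lambda$, and $K$ do not depend on $\eta$. Choose $\eta$ so small that $(1-c_0/5)\,e^{\lambda K^2\eta^2+3\eta}<1$. By (6) and Markov's inequality, (7) then has exponentially small probability. Adding the exceptional event of Step 2 gives $p_n\le e^{-cn}$. ∎
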